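# COUNTERFACTUAL FAIRNESS BY LABEL AVERAGING: A SHORT PROOF OF THE OPTIMAL FAIR PREDICTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Enforcing fairness usually costs accuracy, so it is natural to ask which fair predictor costs the least. For Counterfactual Fairness (CF) in invertible causal models, Zhou, Bai and Inouye showed that the answer is the Bayes predictor averaged over an individual's counterfactuals. Their proof splits the problem into one constrained program for each value of the exogenous noise and differentiates each loss separately. We give a proof that averages the label instead. For any fair predictor, replacing the label by the averaged Bayes prediction changes the risk only by a constant. The averaged Bayes prediction is itself fair, so it is optimal. The argument is one chain of three equalities. It treats squared loss and cross-entropy together, and it also yields uniqueness, the unconstrained optimum and the exact cost of fairness.

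## 1 INTRODUCTION

Predictive models now inform decisions about credit, employment and medical care, where an accurate model may still treat people differently because of a sensitive attribute. Counterfactual Fairness (CF) addresses this concern at the level of the individual: changing a person's sensitive attribute, together with everything that it causes, should leave the prediction as it was (Kusner et al., 2017).

Several constructions satisfy this requirement. Kusner et al. (2017) predict from variables that the attribute does not affect, and Zuo et al. (2023) predict from a symmetric function of factual and counterfactual features. Zhou et al. (2024a, Theorem 4.2) identify the most accurate fair predictor. When the features determine the exogenous noise within each group, it is obtained by evaluating the Bayes predictor at each counterfactual and weighting the results by the group probabilities. Their proof solves a family of optimization problems indexed by the noise. A shorter proof can be assembled from the projection argument of Veitch et al. (2021), but it still has to identify a conditional expectation given the noise. Appendix A discusses further related work.

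Both routes search for the optimizer in terms of a latent variable and then translate it back to observed quantities. This raises a question: *can the formula be verified directly, without conditioning on the latent variable?* Section 3 lists the steps of the existing routes, and Section 4 shows that the answer is yes. The theorem is due to Zhou et al. (2024a), and the facts about losses that we use are classical. Our contributions are as follows:

1. We prove the full theorem from one risk identity, with no subproblems, first-order conditions or conditional expectations given the noise.
2. We isolate the role of invertibility. The identity holds without it, and it is needed only to compute the averaged label from the observed data.

## 2 PRELIMINARIES

### 2.1 NOTATION

Let $A\in\{0,1\}$ be the sensitive attribute, with $p_a=P(A=a)$. Let $U$ be the exogenous noise, independent of $A$. Independence is part of the causal model of Zhou et al. (2024a) and is stated explicitly in Zhou et al. (2024b, Assumption 3.1). The features that an individual would have in group $a$, and the observed features, are

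$$X_a=F_X(U,a),\qquad X=X_A .$$

The target $Y$ is an integrable real random variable for regression and is $\{0,1\}$-valued for classification. We assume nothing about how it is generated. All maps are measurable.

We call $F_X$ *invertible* if there is a map $F_X^{-1}$ with $F_X^{-1}(F_X(u,a),a)=u$ for all $u,a$. The counterfactual of $(x,a)$ in group $b$ is then $G(x,a,b)=F_X(F_X^{-1}(x,a),b)$. By substitution,

$$G(X_a,a,b)=X_b\qquad\text{for all } a,b. \tag{1}$$

### 2.2 COUNTERFACTUAL FAIRNESS

A predictor is a function $\phi(x,a)$ with values in $\mathbb R$ for regression and in $[0,1]$ for classification.

**Definition 2.1** (Perfect CF). *A predictor $\phi$ is fair if its Total Effect*

$$\mathrm{TE}(\phi)=\mathbb E\,|\phi(X,A)-\phi(X_{1-A},1-A)|=\mathbb E\,|\phi(X_0,0)-\phi(X_1,1)|$$

*is zero.*

**Risk.** Accuracy is measured by $R(\phi)=\mathbb E[\ell(\phi(X,A),Y)]\in[0,\infty]$, where

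$$\ell(q,y)=(q-y)^2\qquad\text{or}\qquad \ell(q,y)=-y\log q-(1-y)\log(1-q)$$

for regression and classification respectively. Cross-entropy is defined for all $q,y\in[0,1]$, with the conventions $-\log0=\infty$ and $0\cdot\infty=0$.

**Bayes predictor.** We fix any predictor $\phi^*$ that is a version of $\mathbb E[Y\mid X=x,A=a]$. Its optimality will be proved along with the rest of the theorem.

## 3 STEPS IN EXISTING PROOFS

**Proof by decomposition.** Zhou et al. (2024a, Appendix B) first find the unconstrained optimum by differentiating each of the two losses. They then condition the risk on $U=u$ and convert the laws of $Y$ given $(U,A)$ into laws given $(X,A)$. Next they use invertibility to argue that the programs for different $u$ do not interact. Finally they substitute the constraint into each program and solve it by convexity and differentiation, again once for each loss.

**Proof by projection.** The shortest alternative we know adapts Veitch et al. (2021, Lemma 3.1 and proof of Theorem 4.2). They describe invariant predictors as the functions of a single random variable, and then invoke the optimality of conditional means (see Banerjee et al., 2005). To reach the averaging formula this way, one must:

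1. identify the fair predictions with the functions of $U$;
2. prove or cite that $\mathbb E[Y\mid U]$ is the best such function;
3. show that $\sigma(X,A)=\sigma(U,A)$, so that $\phi^*(X,A)=\mathbb E[Y\mid U,A]$;
4. evaluate $\mathbb E[Y\mid U]$ by the tower rule and independence.

**Conclusion.** We keep the two elementary facts about the loss that lie behind step 2, and the observation that a fair prediction depends only on $U$. These already suffice. We do not need to realize arbitrary functions of $U$ as predictors, to compare $\sigma$-algebras, or to condition $Y$ on anything other than the observed pair $(X,A)$.

## 4 OPTIMAL FAIR PREDICTOR VIA LABEL AVERAGING

### 4.1 MAIN RESULT

We state the theorem with its uniqueness claim made explicit. Complete proofs appear in Appendix B.

**Theorem 4.1** (Zhou et al., 2024a, Theorem 4.2). *Let $F_X$ be invertible, and let $\ell$ be squared loss or cross-entropy. Then $\phi^*$ minimizes $R$ among all predictors, and*

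$$\phi^*_{\mathrm{CF}}(x,a)=\sum_{b\in\{0,1\}}p_b\,\phi^*(G(x,a,b),b)$$

*is fair and minimizes $R$ among fair predictors. In each problem, if the minimum is finite, the optimal prediction at $(X,A)$ is almost surely unique.*

The proof uses an individual's two Bayes predictions and their average,

$$M_a=\phi^*(X_a,a),\qquad \bar M=p_0M_0+p_1M_1 .$$

Against a fixed prediction, a random label can be replaced by its mean at a cost that does not depend on the prediction. We make this replacement twice:

$$Y\ \longrightarrow\ M_A\ \longrightarrow\ \bar M .$$

The first replacement is valid for every predictor. The second is valid for fair predictors, whose output stays fixed as $A$ varies. Once the label is $\bar M$, nothing beats predicting $\bar M$, and this is what $\phi^*_{\mathrm{CF}}$ does.

### 4.2 CONSEQUENCES OF THE PROOF

Keeping track of the constants recovers the excess risk found by Zhou et al. (2024b, Theorem 3.4). They write the cross-entropy expression as $I(A;Y\mid U)$.

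**Corollary 4.2.** *In the setting of Theorem 4.1, with $h(m)=\ell(m,m)$ denoting binary entropy in the classification case,*

$$R(\phi^*_{\mathrm{CF}})=R(\phi^*)+\begin{cases}p_0p_1\,\mathbb E[(M_1-M_0)^2]&\text{for squared loss},\\[2pt] \mathbb E[h(\bar M)-h(M_A)]&\text{for cross-entropy}.\end{cases}$$

**Role of invertibility.** Neither replacement uses invertibility. Theorem 4.1 therefore holds whenever some map $G$ satisfies (1), even if $U$ cannot be recovered.

Without (1), fair predictors are still ranked by their loss against $\bar M$, although they may be unable to output it. For example, let $0<p_1<1$ and let $U=(V,W)$ be a pair of independent standard normal variables. Take $X_a=aV$ and $Y=X+W$, with squared loss. Then $\bar M=p_1V$. Every fair prediction is almost surely a constant $q$, with risk

$$q^2+p_1+1=\mathbb E[(q-\bar M)^2]+1+p_0p_1 .$$

Here $\bar M$ is neither $\mathbb E[Y\mid U]=p_1V+W$ nor the best fair prediction, which is $0$. So label averaging remains valid where the identifications in the projection proof fail.

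## 5 CONCLUSION AND FUTURE WORKS

The optimality of counterfactual averaging follows from replacing a label by its mean twice. Each hypothesis has one job: fairness and independence justify the second replacement, and invertibility makes the resulting label computable.

Our argument concerns exact fairness and true counterfactuals. If the Total Effect is only required to be small, the prediction can vary with $A$ and the second replacement incurs an error. It would be useful to have an equally short treatment of that case and of estimated counterfactuals.

## A RELATED WORKS

**Optimal Fair Predictors.** The theorem of Zhou et al. (2024a) reappears as Theorem 3.3 of Zhou et al. (2024b). Our comparison in Section 3 refers to the proof in the earlier paper. Generali Lince et al. (2026) use optimal transport to find the best regressor under a version of CF with resampled noise. They require non-atomic prediction laws given the latent variable and the group, whereas these laws are point masses in the present setting.

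**Averaging over the Sensitive Attribute.** Averaging a fitted model over the population distribution of the attribute appears in Pope & Sydnor (2011). Wang et al. (2019) develop counterfactual versions, with optimality statements in KL divergence. The fairness of $\phi^*_{\mathrm{CF}}$ is a case of Proposition 4.3 in Zhou et al. (2024a), and our one-line check is their observation. Guldogan et al. (2026) use the same symmetry for conformity scores.

**Replacing Labels by Means.** Lemma B.1 collects the bias–variance identity, the linearity of cross-entropy in the label, and Gibbs' inequality. Banerjee et al. (2005) give the general theory for Bregman losses. Our first replacement is a standard opening step in fair regression (Chzhen et al., 2020), and weighting the groups by independence also occurs in Zhou et al. (2024a). The shortcut here is to regard that weighted sum as a second random label and replace it too.

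## B PROOFS

### B.1 PROOF OF THEOREM 4.1

To keep the argument self-contained, we first verify two textbook facts.

**Lemma B.1.** *Both losses have the following properties.*

*(i) For an integrable random label $Z$ and a constant $q$, we have $\mathbb E[\ell(q,Z)]=\ell(q,\mathbb EZ)+c$, where $c\in[0,\infty]$ depends only on the law of $Z$.*

*(ii) If $q\ne m$, then $\ell(q,m)>\ell(m,m)$.*

*Proof.* For squared loss, expanding about $\mathbb EZ$ gives (i) with $c=\operatorname{Var}Z$, and (ii) is immediate. Cross-entropy is affine in the label, which gives (i) with $c=0$. Property (ii) is clear for $m\in\{0,1\}$. For $0<m<1$, the inequality $\log t<t-1$ for $t\ne1$ gives

$$\ell(m,m)-\ell(q,m)=m\log\frac qm+(1-m)\log\frac{1-q}{1-m}<(q-m)+(m-q)=0.\qquad\square$$

*Proof of Theorem 4.1.* Recall that $M_a=\phi^*(X_a,a)$ and $\bar M=p_0M_0+p_1M_1$. By (1), $\phi^*_{\mathrm{CF}}(X_a,a)=\bar M$ for both values of $a$. So $\phi^*_{\mathrm{CF}}$ is fair and predicts $\bar M$.

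Let $\phi$ be any fair predictor and put $\hat Y=\phi(X,A)$. Then $\hat Y=\phi(X_0,0)$ almost surely, so $(\hat Y,M_0,M_1)$ is almost surely a function of $U$ and is independent of $A$. Hence

$$
\begin{aligned}
R(\phi)&=\mathbb E[\ell(\hat Y,M_A)]+c_1\\
&=\mathbb E[\,p_0\,\ell(\hat Y,M_0)+p_1\,\ell(\hat Y,M_1)\,]+c_1\\
&=\mathbb E[\ell(\hat Y,\bar M)]+c_1+c_2,
\end{aligned}\tag{2}
$$

where $c_1,c_2\in[0,\infty]$ do not depend on $\phi$. The first equality is (i) for the law of $Y$ given $(X,A)$, whose mean is $M_A$. The second is independence. The third is (i) for the two-point law with mass $p_a$ at $M_a$. All terms are nonnegative, so no further integrability is needed.

By (ii), the last integrand is minimized pointwise exactly when $\hat Y=\bar M$. Thus $\phi^*_{\mathrm{CF}}$ is optimal. If its risk is finite, any fair predictor with $P(\hat Y\neq\bar M)>0$ has strictly larger risk.

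The first line of (2) does not use fairness. Applying (ii) to that line gives the same two conclusions for $\phi^*$, which predicts $M_A$, among all predictors. $\square$

### B.2 PROOF OF COROLLARY 4.2

The first and last lines of (2) give

$$R(\phi^*)=\mathbb E[\ell(M_A,M_A)]+c_1,\qquad R(\phi^*_{\mathrm{CF}})=\mathbb E[\ell(\bar M,\bar M)]+c_1+c_2 .$$

For squared loss, $\ell(m,m)=0$, and $c_2$ is the expected variance of the two-point law, namely $p_0p_1\mathbb E[(M_1-M_0)^2]$. For cross-entropy, $c_1=c_2=0$ and $\ell(m,m)=h(m)$ is bounded, so the two risks can be subtracted. $\square$
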